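# Minimizing Stall Time in Single Disk Systems Using One Minimum Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider offline integrated prefetching and caching on a single disk, where serving a request takes one time unit and every fetch takes $F$ time units. Albers and Witt proved that a schedule of minimum stall time can be computed by a combinatorial algorithm in polynomial time. Dürr and Hurand later simplified the proof using a totally unimodular linear program and min-cost flow duality. We give a short proof that needs neither. The minimum stall time equals the capacity of a minimum cut in a network with capacities $1$ and $\infty$, and the cut says when to fetch. The only optimization tool is the augmenting path algorithm.

## 1 Introduction

A processor that needs a block from disk may have to wait a long time for it. A cache shortens the wait in two ways: it retains blocks that will be used again, and it can receive blocks before they are needed. These two uses compete for space, because an early fetch forces an early and possibly poor eviction. Cao et al. [5] formalized this conflict as *integrated prefetching and caching* (IPC).

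An instance of single disk IPC consists of requests $\sigma(1),\dots,\sigma(n)$ to blocks, an integer fetch time $F\ge 1$, and the set $C_0$ of the $k\ge1$ blocks initially in cache. An empty cache location is regarded as holding a dummy block that is never requested. In each time step the processor either stalls or serves the next request, whose block must be in cache. A fetch lasts $F$ consecutive steps. It evicts one block when it starts and delivers one block when it ends. Fetches may overlap with the service of requests but not with each other. We want a schedule that serves all requests with the fewest stall steps.

Integral times are no restriction, since rounding all starting times down keeps a schedule valid. Nor does it matter that we allow voluntary stalls: if we keep the fetches fixed and serve each request as early as possible, no request is delayed.

Albers, Garg and Leonardi [2] solved the problem in polynomial time by decomposing a fractional solution of a linear program into schedules. Albers and Witt [3, Theorem 5] showed that a combinatorial polynomial-time algorithm exists. They approximate a min-cost multicommodity flow by the method of Kamath et al. [9], repair the resulting errors, and apply the decomposition of [2]. Their stated running time is $O^*(n^{18})$.

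The simplest earlier proof that we know is due to Dürr and Hurand [6, Sec. 4]. They first determine when to fetch and then choose the blocks greedily. The times come from a linear program that counts loads and evictions and is integral by total unimodularity. To solve it combinatorially, they dualize it, compute a min-cost flow, and recover the primal solution from shortest paths in the residual network. They justify the greedy choice by an induction over time, which carries a family of inequalities through every load and eviction.

In this paper we prove the theorem of Albers and Witt for every $k$, $F$ and initial cache. We keep the two phases of [6] and simplify both.

- **Choosing the blocks.** To see that a request is served, we look at a single moment: the last eviction of a block that is needed up to that request. No induction is required (Sec. 2.1).
- **Choosing the times.** We write the conditions on the fetches as implications and make them edges of infinite capacity. Each stall step becomes an edge of capacity 1. The times are then read off a minimum cut (Sec. 2.2). There is no linear program, integrality argument, min-cost flow or passage back from a dual solution.

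The proof is self-contained. The gain over [6] is in simplicity, not speed: our algorithm takes $O(n^4\min\{F,n\})$ time, while theirs takes $O(n^3\log n)$. We do not treat the approximation results of [3] for parallel disks.

Several ingredients are borrowed. The separation into two phases is from [6], and our condition (2) is their interval inequality written fetch by fetch. The rules for choosing blocks go back to Belady [4] and Cao et al. [5], and our analysis of them follows the pattern of the usual argument for earliest-deadline-first scheduling. Encoding integer variables by threshold vertices in a cut problem is a standard technique. See Picard [11], Hochbaum and Naor [8] and Möhring et al. [10], and, for costs on differences of variables, Ahuja et al. [1].

## 2 Modeling IPC by Cuts

We first reduce a schedule to its *timetable*, which records only where the fetches start and end. We then build a network whose cuts describe timetables, and finally compute a minimum cut. For $1\le s\le t\le n$, let $W(s,t)=\{\sigma(s),\dots,\sigma(t)\}$ be the set of blocks requested from position $s$ to position $t$.

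### 2.1 Timetables

In the next definition, $a_j$ and $b_j$ stand for the index of the next request to be served when the $j$-th fetch starts and ends, respectively. The fetch thus overlaps with $b_j-a_j$ requests.

**Definition 1.** *A* timetable *with $m\ge0$ fetches is a list of integers*
$$1\le a_1\le b_1\le a_2\le b_2\le\dots\le a_m\le b_m\le n .$$
*We put $a_j=b_j=\infty$ for $j>m$. The* cost *of the timetable is $\sum_{j=1}^m\max\{0,F-(b_j-a_j)\}$. It is* feasible *if, for all $1\le s\le t\le n$ and $i\ge1$,*
$$b_j\le t\qquad\text{whenever } j=|W(1,t)\setminus C_0|\ge 1, \tag{1}$$
$$a_i\le s\ \Rightarrow\ b_j\le t\qquad\text{whenever } j=i+|W(s,t)|-k\ge i. \tag{2}$$

The next two lemmas show that the minimum stall time is the minimum cost of a feasible timetable.

**Lemma 2.** *A schedule with stall time $c$ yields a feasible timetable of cost at most $c$.*

*Proof.* Define $a_j$ and $b_j$ as described above for the fetches that have ended when the service of $\sigma(n)$ begins. Of the $F$ steps of fetch $j$, exactly $F-(b_j-a_j)$ are stall steps. As fetches do not overlap, the cost is at most $c$.

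Each block of $W(1,t)\setminus C_0$ must be delivered before $\sigma(t)$ is served, which gives (1). For (2), suppose that $a_i\le s$. Just after fetch $i$ starts, the requests $\sigma(s),\dots,\sigma(t)$ are unserved and the cache holds $k-1$ blocks. So at least $|W(s,t)|-(k-1)=j-i+1$ blocks must still be delivered before $\sigma(t)$ is served. Hence fetches $i,\dots,j$ all end by then. □

**Lemma 3.** *A feasible timetable of cost $c$ yields a schedule with stall time at most $c$.*

*Proof.* For $t=1,\dots,n$, process the entries of the timetable that equal $t$, in their listed order, and then serve $\sigma(t)$. The entries are processed as follows, where a block that is not requested again has its next request at $\infty$.

- At $a_j$, start fetch $j$ and evict a cached block whose next request is latest.
- At $b_j$, stall for $\max\{0,F-(b_j-a_j)\}$ steps. Let fetch $j$ deliver a block outside the cache whose next request is earliest, preferring the block just evicted in case of a tie.

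The stall time is $c$, and every fetch gets at least $F$ steps. If it gets more, its block arrives early, which is harmless. A fetch that delivers the block it evicted can be omitted from the final schedule.

Fix $t$. We show that $\sigma(t)$ is in cache when its turn comes. Until then, call a block *needed* if its next request has index at most $t$, and let $M$ be the current set of needed blocks outside the cache. The set $M$ grows only when a needed block is evicted. Every delivery removes a block from $M$ unless $M$ is empty.

If no needed block is ever evicted, then $M$ starts as $W(1,t)\setminus C_0$, and (1) provides enough deliveries to empty it. Otherwise, let fetch $i$ be the last one to evict a needed block. By the eviction rule, the $k-1$ blocks left in cache are needed too. Immediately after this eviction we therefore have
$$|M|=|W(a_i,t)|-(k-1)\ge1 .$$
From then on $M$ does not grow, and (2) with $s=a_i$ provides at least this many deliveries before the turn of $\sigma(t)$. In both cases $M$ is empty by that time, so $\sigma(t)$ is in cache. □

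Two simple observations will keep the network small.

**Lemma 4.** *A cheapest feasible timetable has cost at most $nF$ and fewer than $2n$ fetches. The cheapest feasible timetables are the same for all $F\ge n$.*

*Proof.* Fetching each missing block on demand causes at most $nF$ stall steps, so Lemma 2 gives the bound on the cost. In any timetable, the total overlap $L=\sum_{j\le m}(b_j-a_j)$ satisfies $0\le L<n$. The cost is at least $mF-L>(m-n)F$, so a cheapest feasible timetable has $m<2n$.

If $F\ge n$, the cost is exactly $mF-L$. Minimizing it means first minimizing $m$ and then maximizing $L$. Neither this criterion nor feasibility depends on $F$. □

### 2.2 The Network

We now regard $a_1,b_1,\dots,a_{2n},b_{2n}$ as a list of unknowns. For every unknown $x$ and every $t\in\{1,\dots,n+F\}$, the network $G$ has a vertex $[x\le t]$, which represents the statement $x\le t$. It also has a source $\top$, representing "true", and a sink $\perp$, representing "false". A symbol $[a_j\le t]$ or $[b_j\le t]$ with $j>2n$ or $t<1$ denotes the sink.

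A *cut* is a set $X$ of vertices that contains $\top$ but not $\perp$. Its *capacity* is the total capacity of the edges leaving $X$. We think of $X$ as the set of true statements, so that an edge of infinite capacity enforces an implication. There are three kinds of edges.

- **Order edges**, of capacity $\infty$. These are $[x\le t]\to[x\le t+1]$ for $t<n+F$, and $[y\le t]\to[x\le t]$ whenever $y$ directly follows $x$ in the list.
- **Feasibility edges**, of capacity $\infty$. These are $\top\to[b_j\le t]$ for each instance of (1), and $[a_i\le s]\to[b_j\le t]$ for each instance of (2) with $i\le 2n$.
- **Stall edges**, of capacity 1. These are $[b_j\le t]\to[a_j\le t-F]$ for $1\le j\le 2n$ and $1\le t\le n+F$.

A stall edge says that a fetch which has ended by position $t$ should have started by position $t-F$. The point of the construction is that each stall step violates exactly one such implication. Indeed, if $1\le a_j\le b_j\le n$, then the implication fails precisely for $b_j\le t<a_j+F$, and
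$$\bigl|\{t\in\{1,\dots,n+F\} : b_j\le t<a_j+F\}\bigr|=\max\{0,F-(b_j-a_j)\}. \tag{3}$$

**Lemma 5.** *A feasible timetable with at most $2n$ fetches and cost $c$ yields a cut of capacity $c$. Conversely, a cut of finite capacity $c$ yields a feasible timetable of cost at most $c$.*

*Proof.* Given the timetable, let $X$ consist of $\top$ and all vertices whose statements are true. All statements identified with $\perp$ are false, so $X$ is a cut. Order and feasibility edges are valid implications and hence do not leave $X$. Stall edges with $j>m$ do not leave $X$ either, because their tails are false. By (3), exactly $c$ of the other stall edges do.

Conversely, let $X$ be a cut of finite capacity $c$. Give each unknown $x$ the least value $t$ with $[x\le t]\in X$, or $\infty$ if there is none. No order edge leaves $X$. Hence a vertex lies in $X$ exactly when its statement is true, and the list of values is nondecreasing. Keep the pairs $(a_j,b_j)$ with $b_j\le n$. They form an initial part of the list and thus a timetable. By (3), its cost is at most $c$.

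Consider an instance of (1), or an instance of (2) whose premise holds in this timetable. The corresponding feasibility edge has its tail in $X$, so its head $[b_j\le t]$ is in $X$ as well. Thus $j\le 2n$ and $b_j\le t\le n$. In particular, pair $j$ was kept, and the condition is satisfied. □

### 2.3 Applying the Augmenting Path Algorithm

By Lemmas 2–5, the minimum capacity of a cut in $G$ equals the minimum stall time and is at most $nF$. We find a minimum cut by the method of Ford and Fulkerson [7], which we recall for completeness.

Start with the zero flow. The residual network contains every unsaturated edge and the reverse of every edge that carries flow. As long as it has a path from $\top$ to $\perp$, send one more unit along that path. The value of a flow cannot exceed the capacity of any cut, so there are at most $nF$ augmentations. When the process stops, let $X$ be the set of vertices reachable from $\top$ in the residual network. All edges leaving $X$ are saturated, and all edges entering $X$ carry no flow. The capacity of $X$ therefore equals the value of the flow, and $X$ is a minimum cut.

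This brings us to the theorem of Albers and Witt.

**Theorem 6.** *For every instance of single disk IPC, a schedule of minimum stall time can be computed by a combinatorial algorithm in polynomial time. After reading the input, the algorithm performs $O(n^4\min\{F,n\})$ operations.*

*Proof.* Build $G$ with fetch time $F'=\min\{F,n\}$ and compute a minimum cut. By Lemmas 4 and 5, the cut yields a cheapest feasible timetable for $F'$. By Lemma 4, this timetable is also cheapest for $F$. Lemma 3, applied with fetch time $F$, turns it into a schedule, which is optimal by Lemma 2.

The network has $O(n^2)$ vertices and $O(n^3)$ edges, as there is at most one edge of type (2) for each triple $(i,s,t)$. It can be built in $O(n^3)$ time. Each of the at most $nF'$ augmentations takes one graph search, and hence $O(n^3)$ time. Finally, each of the fewer than $2n$ fetches needs two scans of the request sequence to choose its blocks. The total is $O(n^4F')$. □
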